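# Explicit Midpoint Methods with Few Midpoints for Nonexpansive Mappings in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hadamard space with $F(T)\ne\emptyset$, and let $R$ be the distance from the starting point to $F(T)$. For methods built from evaluations of $T$ and geodesic convex combinations of two points, we ask how many combinations are needed. We give a randomized method that reaches a root mean square residual $\varepsilon R$ with $O(1/\varepsilon)$ evaluations and only $3\log_2(1/\varepsilon)+O(1)$ midpoints. Both orders are optimal among such methods. Suppose next that evaluations are free and the computation may depend on the data. Then the worst-case error of the best computations with $m$ combinations is exactly $R/\sqrt{m+1}$ for the distance to the fixed point nearest the start, exactly $2^{-m/2}R$ for the distance to $F(T)$, and between $2^{-m}R$ and $2^{1-m}R$ for the residual. In $L^1$, by contrast, the residual can stay above a multiple of $R/m^2$. Applications to viscosity approximation and equilibrium problems are included.

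*Mathematics Subject Classification.* 47J25, 47H09, 65J15, 53C23.

*Keywords.* Explicit midpoint rule, nonexpansive mapping, Hadamard space, complexity, viscosity approximation method.

## 1. Introduction

For the differential equation $y'=\Phi(y)$ in $\mathbb R^N$, the explicit midpoint rule reads

$$\tilde y_{n+1}=y_n+h\Phi(y_n),\qquad y_{n+1}=y_n+h\Phi\Big(\frac{y_n+\tilde y_{n+1}}2\Big).$$

Its cost is measured in evaluations of $\Phi$, because averaging two vectors is cheap. In a Hadamard space, an average $\lambda x\oplus(1-\lambda)y$ is a point of a geodesic, and finding it is a computation of its own. It requires a fractional matrix power for positive definite matrices, and a sequence of network flow problems in the space of phylogenetic trees [16].

Let $T$ be nonexpansive and let $f$ be a contraction. In Hilbert spaces, Xu et al. [24] combined viscosity approximation with the implicit midpoint rule, and Marino et al. [15] gave an explicit version. Preechasilp [18] carried the latter over to Hadamard spaces:

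$$\begin{aligned}y_{n+1}&=\gamma_nx_n\oplus(1-\gamma_n)Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)\oplus(1-\alpha_n)T(\beta_nx_n\oplus(1-\beta_n)y_{n+1}).\end{aligned}\tag{1}$$

Strong convergence to $q=P_{F(T)}f(q)$ is asserted there when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$\limsup_{n\to\infty}\gamma_n(1-\gamma_n)(1-\beta_n)>0.\tag{2}$$

Condition (2) lets the midpoint correction be negligible except at arbitrarily rare steps. In this generality the assertion fails (Remark 4.2), but it suggests asking how rare midpoints can really be.

The known complexity results count evaluations of $T$. Sabach and Shtern [19] and Lieder [14] showed that Halpern's iteration

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Tx_n\tag{3}$$

has residual $d(x_N,Tx_N)=O(1/N)$ for suitable $\alpha_n$. Cheval and Leuştean [6] proved this rate in a class containing Hadamard spaces and normed spaces; see also [9]. The order is optimal [8, 17], and other methods attain it as well [13]. To our knowledge, all earlier methods of this order for nonlinear mappings form combinations at essentially every step.

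**Question 1.1.** *How many geodesic combinations are needed to approximate a fixed point of a nonexpansive mapping in a Hadamard space? Can they be made rare without losing the optimal order in the number of evaluations?*

To answer it, we study the midpoint steps

$$x\longmapsto \tfrac12T^{n}x\oplus\tfrac12T^{n+\ell}x\tag{4}$$

with random $n$ and $\ell$ whose laws do not depend on $T$. Assume $F(T)\neq\emptyset$, start at $u$, and put $R=d(u,F(T))$. We prove that $O(N)$ evaluations and $O(\log N)$ midpoints give a root mean square residual $O(R/N)$. If evaluations are not counted, a fixed deterministic scheme also needs only polylogarithmically many combinations.

We also find the best accuracy attainable with $m$ combinations, in the worst case, when evaluations are free.

| Error | Worst case over Hadamard spaces |
|---|---|
| $d(x,P_{F(T)}u)$ | exactly $R/\sqrt{m+1}$ |
| $d(x,F(T))$ | exactly $2^{-m/2}R$ |
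| $d(x,Tx)$ | between $2^{-m}R$ and $2^{1-m}R$ |

In the first two rows, the computation has to depend on the data. Thus the fixed point selected by viscosity costs exponentially more combinations than an unspecified one. Convexity of the metric does not suffice for the exponential bounds, since they fail in $L^1$.

Several ingredients have precedents. For linear $T$, the product $\prod_{j<m}\frac12(I+T^{2^j})$ is a Cesàro mean. For an isometry $U$, the midpoint $y$ of $x$ and $Ux$ satisfies $d(y,Uy)\le\frac12d(x,U^2x)$, a classical device (see [2, §6]). Averages with powers of $T$ occur in Schu's iteration [21] and in the Lookahead method [25], and random lags are used for unitary operators in [7]. The new difficulty is that a nonexpansive mapping need not preserve midpoints. We bound the resulting error by a quantity that telescopes along an orbit.

Section 2 contains the basic inequalities, Section 3 the upper and lower bounds, and Section 4 the applications.

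## 2. Preliminaries

Unless stated otherwise, $C$ is a closed convex subset of a Hadamard space $(X,d)$, and $T:C\to C$ is nonexpansive with $F=F(T)\ne\emptyset$. The set $F$ is closed and convex, and the metric projection $P_F$ is nonexpansive. We write $\lambda x\oplus(1-\lambda)y$ for the point of the geodesic from $x$ to $y$ at distance $(1-\lambda)d(x,y)$ from $x$.

**Lemma 2.1.** [5] *For $x,y,x',y',z\in X$ and $\lambda\in[0,1]$,*

(i) $d(\lambda x\oplus(1-\lambda)y,\lambda x'\oplus(1-\lambda)y')\le\lambda d(x,x')+(1-\lambda)d(y,y')$;

(ii) $d^2(\lambda x\oplus(1-\lambda)y,z)\le\lambda d^2(x,z)+(1-\lambda)d^2(y,z)-\lambda(1-\lambda)d^2(x,y)$.

The quasilinearization of Berg and Nikolaev [3] is

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$

It satisfies the Cauchy–Schwarz inequality $\langle\overrightarrow{ab},\overrightarrow{ce}\rangle\le d(a,b)d(c,e)$. In particular,

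$$d^2(a,e)+d^2(b,c)\le d^2(a,c)+d^2(b,e)+d^2(a,b)+d^2(c,e).\tag{5}$$

**Lemma 2.2.** [12, 20] *For $u\in C$ and $t\in(0,1)$ there is a unique $z_t\in C$ with $z_t=tu\oplus(1-t)Tz_t$. Moreover, $z_t\to P_Fu$ as $t\to0$.*

**Lemma 2.3.** [23] *If $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.*

**Definition 2.4.** A *computation from $u$* is a finite list of points that begins with $u$. Each later term is either $Tv$ (an *evaluation*) or $\lambda v\oplus(1-\lambda)v'$ with $\lambda\in[0,1]$ (a *combination*), where $v,v'$ are earlier terms. We denote by $\mathcal M_m(u)$ the set of points occurring in computations with at most $m$ combinations.

Earlier terms may be reused freely, and there is no restriction on how the list is chosen. A lower bound on $\mathcal M_m(u)$ therefore covers adaptive and randomized choices.

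For $x\in C$ we put

$$\psi_i(x)=d^2(x,T^ix),\qquad A_k(x)=\frac1k\sum_{i=0}^{k-1}\psi_i(x).$$

Neither quantity increases when $x$ is replaced by $Tx$. The next lemma is our main tool.

**Lemma 2.5.** *Let $z\in C$ and $z_j=T^jz$. Let $0\le i\le k$ and $\ell\ge0$ be integers, and let $y=\frac12z_k\oplus\frac12z_{k+\ell}$. Then*

(i) $4\psi_i(y)\le d^2(z_{k-i},z_k)+d^2(z_{k+\ell-i},z_{k+\ell})+d^2(z_{k-i},z_{k+\ell})+d^2(z_{k+\ell-i},z_k)-2d^2(z_k,z_{k+\ell})$;

(ii) $4\psi_i(y)\le4\psi_i(z)+\psi_\ell(z)-\psi_\ell(z_k)$;

(iii) *if $\ell=k$, then* $4\psi_k(y)\le\psi_{2k}(z)+\psi_k(z)-\psi_k(z_k)$.

*Proof.* Put $a=z_{k-i}$, $b=z_k$, $c=z_{k+\ell-i}$ and $e=z_{k+\ell}$, so that $T^ia=b$ and $T^ic=e$. By Lemma 2.1(ii),

$$\begin{aligned}\psi_i(y)&\le\tfrac12d^2(b,T^iy)+\tfrac12d^2(e,T^iy)-\tfrac14d^2(b,e)\\&\le\tfrac12d^2(a,y)+\tfrac12d^2(c,y)-\tfrac14d^2(b,e).\end{aligned}$$

Applying Lemma 2.1(ii) to $d^2(a,y)$ and $d^2(c,y)$ gives (i). By (i) and (5),

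$$4\psi_i(y)\le2d^2(a,b)+2d^2(c,e)+d^2(a,c)-d^2(b,e),$$

which implies (ii). Finally, (iii) is (i) with $i=\ell=k$. □

For a given $u\in C$, write $q=P_Fu$ and

$$\Gamma(y)=2\langle\overrightarrow{qu},\overrightarrow{qy}\rangle=d^2(u,q)+d^2(y,q)-d^2(u,y).$$

Then Lemma 2.1(ii) takes the form

$$d^2(\lambda u\oplus(1-\lambda)y,q)\le\lambda^2d^2(u,q)+(1-\lambda)^2d^2(y,q)+\lambda(1-\lambda)\Gamma(y).\tag{6}$$

Part (ii) of the following lemma is known, and so is the use of $z_t$ as a test point; see [20].

**Lemma 2.6.** (i) *For every $x\in C$, $\liminf_k\Gamma(T^kx)\le0$.*

(ii) *If $\{y_k\}\subset C$ is bounded and $d(y_k,Ty_k)\to0$, then $\limsup_k\Gamma(y_k)\le0$.*

*Proof.* In case (i), put $y_k=T^kx$. In case (ii), pass to a subsequence along which $\Gamma(y_k)$ tends to its upper limit and $d(y_k,q)$ converges. In both cases $d(y_k,q)$ converges, and the continuous function $\phi(z)=\limsup_kd^2(z,y_k)$ satisfies $\phi(Tz)\le\phi(z)$. By Lemma 2.1(ii),

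$$\phi(z_t)\le t\phi(u)+(1-t)\phi(z_t)-t(1-t)d^2(u,Tz_t).$$

Hence $\phi(z_t)+(1-t)d^2(u,Tz_t)\le\phi(u)$. Lemma 2.2 gives $\phi(q)+d^2(u,q)\le\phi(u)$. This says that $\liminf_k\Gamma(y_k)\le0$, which proves both parts. □

## 3. Main Results

Fix $u\in C$ and put $R=d(u,F)$. We use two random steps of the form (4). Given integers $k,w\ge1$, draw $t$ uniformly from $\{1,\dots,w\}$ and, independently, $\ell$ uniformly from $\{0,\dots,k-1\}$. Set

$$H_{k,w}x=\tfrac12T^{kt}x\oplus\tfrac12T^{kt+k}x,\qquad G_{k,w}x=\tfrac12T^{kt}x\oplus\tfrac12T^{kt+\ell}x.$$

Every application uses new independent draws. It costs one midpoint and at most $k(w+1)$ evaluations, and it does not increase the distance to any fixed point.

The step $H$ turns a small displacement under $T^{2k}$ into roughly half that displacement under $T^k$. Its error is governed by the size of an orbit segment, and the step $G$ shrinks that segment.

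**Theorem 3.1.** *Let $C$ be a closed convex subset of a Hadamard space, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. Let $m\ge0$, $x_0=u$ and $k_j=2^{m-j}$.*

(a) *For an integer $L\ge1$, let*

$$x_{j+1}=H_{k_{j+1},w_j}x_j,\qquad w_j=L4^{j+1}(m-j)^2,\qquad0\le j<m.\tag{7}$$

*This uses $m$ midpoints and at most $24L4^m$ evaluations, and*

$$\mathbb E\,d^2(x_m,Tx_m)\le(4+2/L)\,4^{-m}R^2.$$

(b) *Let*

$$x_{j+1}=H_{k_{j+1},w_j}G_{k_j,w_j}G_{k_j,w_j}x_j,\qquad w_j=\lceil10^4(9/5)^j\rceil,\qquad0\le j<m.\tag{8}$$

*This uses $3m$ midpoints and at most $3\cdot10^5\cdot2^m$ evaluations, and*

$$\mathbb E\,d^2(x_m,Tx_m)\le16\cdot4^{-m}R^2.$$

*Proof.* We first estimate a single step from a point $x$. For $z=T^{k(t-1)}x$ and fixed $\ell$, the average over $t$ telescopes:

$$\mathbb E\big[\psi_\ell(z)-\psi_\ell(T^kz)\big]=\frac{\psi_\ell(x)-\psi_\ell(T^{kw}x)}w\le\frac{\psi_\ell(x)}w.\tag{9}$$

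Thus, for $y=H_{k,w}x$, parts (iii) and (ii) of Lemma 2.5 give

$$\mathbb E\psi_k(y)\le\frac{\psi_{2k}(x)}4+\frac{\psi_k(x)}{4w},\qquad\mathbb EA_k(y)\le A_k(x)+\frac{\psi_k(x)}{4w}.\tag{10}$$

**Step 1: proof of (a).** All points stay within $R$ of $P_Fu$, so all values of $\psi_i$ are at most $4R^2$. By (10), the numbers $b_j=4^j\mathbb E\psi_{k_j}(x_j)$ satisfy

$$b_{j+1}\le b_j+\frac{R^2}{L(m-j)^2}.$$

Hence $b_m\le(4+2/L)R^2$, and $k_m=1$. The number of evaluations is at most $\sum_j2k_{j+1}w_j\le4L4^m\sum_{i\ge1}i^22^{-i}=24L4^m$.

**Step 2.** We claim that $y=H_{k,w}x$ satisfies

$$\mathbb EA_k(y)\le\Big(\frac{10}9+\frac1w\Big)A_{2k}(x)+10\psi_{2k}(x),\qquad\mathbb E\psi_k(y)\le\frac{A_{2k}(x)}w+\frac{\psi_{2k}(x)}4.\tag{11}$$

We omit the argument $x$, and write $g(i)=d(x,T^ix)$ and $A'=\frac1k\sum_{i=k}^{2k-1}g(i)^2$. Then $A_k+A'=2A_{2k}$. Squaring $g(k)\le g(k+i)+g(i)$ and averaging over $0\le i<k$ gives $\psi_k\le4A_{2k}$.

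Next, $g(0)=0$ and $g(i)\le g(2k-i)+g(2k)$ for $1\le i<k$. By Minkowski's inequality, $\sqrt{A_k}\le\sqrt{A'}+g(2k)$. One of $A_k$ and $A'$ is at most $A_{2k}$, so

$$A_k\le\big(\sqrt{A_{2k}}+g(2k)\big)^2\le\tfrac{10}9A_{2k}+10\psi_{2k}.$$

Now (11) follows from (10).

**Step 3.** We claim that $y=G_{k,w}x$ satisfies

$$\mathbb EA_k(y)\le\tfrac35A_k(x)+23\psi_k(x),\qquad\mathbb E\psi_k(y)\le\frac{A_k(x)}{4w}+\psi_k(x).\tag{12}$$

The second inequality follows from Lemma 2.5(ii) with $i=k$ and from (9), after averaging over $\ell$.

For the first, fix $t$ and put $z_j=T^{k(t-1)+j}x$, $\delta=d(z_0,z_k)$ and $A=A_k(z_0)$. Let $g$ now be the $k$-periodic function on $\mathbb Z$ with $g(r)=d(z_0,z_r)$ for $0\le r<k$.

Take $0\le i,\ell<k$. The first two terms on the right of Lemma 2.5(i) are each at most $g(i)^2$. Since $d(z_j,z_{j+k})\le\delta$ for all $j\ge 0$, we also have

$$\begin{aligned}d(z_{k-i},z_{k+\ell})&\le d(z_0,z_{\ell+i})\le g(\ell+i)+\delta,\\ d(z_{k+\ell-i},z_k)&\le g(\ell-i)+\delta,\\ d(z_k,z_{k+\ell})&\ge g(\ell)-2\delta.\end{aligned}$$

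For the middle line, use nonexpansiveness if $\ell\ge i$, and pass through $z_0$ if $\ell<i$. The last line implies $d^2(z_k,z_{k+\ell})\ge g(\ell)^2-4\delta g(\ell)$.

Average over $i$ and $\ell$. Each of $i$, $\ell$, $\ell+i$ and $\ell-i$ is uniformly distributed modulo $k$. The mean of $g^2$ is $A$, and that of $g$ is at most $\sqrt A$. Therefore

$$4\,\mathbb E[A_k(y)\mid t]\le2A+2(\sqrt A+\delta)^2-2(A-4\delta\sqrt A)=2A+12\delta\sqrt A+2\delta^2.$$

Since $3\delta\sqrt A\le\frac1{10}A+\frac{45}2\delta^2$, $A\le A_k(x)$ and $\delta^2\le\psi_k(x)$, this proves (12).

**Step 4: proof of (b).** Put $\epsilon_j=1/w_j\le10^{-4}(5/9)^j$, and let $v_j$ be the column vector $(\mathbb EA_{k_j}(x_j),\mathbb E\psi_{k_j}(x_j))$. Apply (12) twice and (11) once, conditioning each time on the earlier draws. Entrywise,

$$v_{j+1}\le\begin{pmatrix}\frac{10}9+\epsilon_j&10\\ \epsilon_j&\frac14\end{pmatrix}\begin{pmatrix}\frac35&23\\ \frac{\epsilon_j}4&1\end{pmatrix}^{2}v_j\le\begin{pmatrix}\frac25+11\epsilon_j&51\\ \frac{\epsilon_j}2&\frac14+39\epsilon_j\end{pmatrix}v_j.$$

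The case $R=0$ is trivial, so rescale the metric to make $R=1$. The numbers $a_j=(5/2)^j\mathbb EA_{k_j}(x_j)$ and $b_j=4^j\mathbb E\psi_{k_j}(x_j)$ satisfy $a_0,b_0\le4$ and

$$\begin{aligned}a_{j+1}&\le a_j+28\epsilon_ja_j+128(5/8)^jb_j,\\ b_{j+1}&\le b_j+2(8/5)^j\epsilon_ja_j+156\epsilon_jb_j.\end{aligned}$$

We have $\sum\epsilon_j\le\frac94\cdot10^{-4}$, $\sum(8/5)^j\epsilon_j\le9\cdot10^{-4}$ and $\sum(5/8)^j\le\frac83$. If $a_i\le6000$ and $b_i\le16$ for all $i\le j$, summation gives

$$a_{j+1}\le4+38+5462<6000,\qquad b_{j+1}\le4+10.8+0.6<16.$$

By induction, $b_m\le16$. The number of evaluations is at most $\sum_j\frac52k_j(w_j+1)\le\frac52\,2^m(10^5+4)$. □

For $\varepsilon\in(0,1)$, take $m=\lceil\log_2(4/\varepsilon)\rceil$ in (b). This gives a root mean square residual at most $\varepsilon R$, with $O(1/\varepsilon)$ evaluations and at most $3\log_2(1/\varepsilon)+9$ midpoints. The method computes no distances and does not need to know $R$. The next theorem shows that both orders are optimal.

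**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $m\ge0$,*

$$\inf_{x\in\mathcal M_m(u)}d(x,P_Fu)\le\frac R{\sqrt{m+1}},\qquad\inf_{x\in\mathcal M_m(u)}d(x,F)\le\frac R{2^{m/2}},\qquad\inf_{x\in\mathcal M_m(u)}d(x,Tx)\le\frac{2R}{2^m}.$$

*For each of the first two bounds, there is an example in $\ell^2$ with $R=1$ in which equality holds for all $m$.*

*For each integer $K\ge1$, there is an example in $\ell^2$ with $R=1$ in which $\|x-Tx\|\ge1/K$ for every $x$ computed with at most $\log_2K$ combinations, and for every $x$ computed with at most $K-1$ evaluations.*

*Proof.* Put $q=P_Fu$. By (6) and Lemma 2.6(i), for every $x\in C$ and $\lambda\in[0,1]$,

$$\inf_kd^2(\lambda u\oplus(1-\lambda)T^kx,q)\le\lambda^2R^2+(1-\lambda)^2d^2(x,q).\tag{13}$$

So the square $e_m$ of the first infimum satisfies $e_0\le R^2$ and $e_{m+1}\le\lambda^2R^2+(1-\lambda)^2e_m$. This recursion is familiar from greedy approximation [10]. With $\lambda=1/(m+2)$, it gives $e_m\le R^2/(m+1)$ by induction.

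Using (13) with $x$ in place of $u$ and $\lambda=\frac12$, we get

$$\inf_kd^2\big(\tfrac12x\oplus\tfrac12T^kx,F\big)\le\tfrac12d^2(x,F).$$

This proves the second bound. The third follows from Theorem 3.1(a) as $L\to\infty$.

For the examples, index $\ell^2$ by $0,1,2,\dots$. First let $C$ be the nonnegative cone, $u=(1,0,0,\dots)$, and

$$Tx=(0,x_0^*,x_1^*,\dots),$$

where $x^*$ is the nonincreasing rearrangement of $x$. Since $\|x^*\|=\|x\|$ and $\langle x,y\rangle\le\langle x^*,y^*\rangle$, the mapping $T$ is nonexpansive. Also $0\in F\subset u^\perp$, so $q=0$ and $R=1$.

Let $\mathcal S_m$ consist of the points of $C$ with coordinate sum $1$ whose support lies in $\{0,\dots,m\}$ or in $\{1,\dots,m+1\}$. Then $u\in\mathcal S_0$, the set $\mathcal S_m$ is invariant under $T$, and a combination of two points of $\mathcal S_m$ lies in $\mathcal S_{m+1}$. Hence $\mathcal M_m(u)\subset\mathcal S_m$. By the Cauchy–Schwarz inequality, $\|x\|\ge1/\sqrt{m+1}$ on this set, so the first bound is an equality.

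Next let $T$ be the right shift on $\ell^2$, and let $u=\sqrt{1-\rho^2}\,(1,\rho,\rho^2,\dots)$ with $0\le\rho<1$. Then $F=\{0\}$, $R=1$ and $\langle T^iu,T^ju\rangle=\rho^{|i-j|}$.

Let $x$ be computed with at most $\log_2K$ combinations, or with at most $K-1$ evaluations. Then $x$ is a convex combination $\sum p_iT^iu$ with at most $K$ nonzero weights, so $\sum p_i^2\ge1/K$. For $\rho=0$ and $K=2^m$, this gives $\|x\|\ge2^{-m/2}$, so the second bound is an equality.

For $\rho=1-1/K$, the vectors $g_i=T^iu-T^{i+1}u$ satisfy

$$\|g_i\|^2=\frac2K,\qquad\langle g_i,g_j\rangle=-\frac{\rho^{|i-j|-1}}{K^2}\ge-\frac1{K^2}\quad(i\ne j).$$

Therefore $\|x-Tx\|^2\ge\frac2K\sum p_i^2-\frac1{K^2}\ge\frac1{K^2}$. □

For $m\ge1$, no fixed computation achieves either of the first two bounds for all $T$. Indeed, for a plane rotation through an angle $\theta\to0$, the output of a fixed computation tends to $u$, while $F=\{0\}$. For the residual, on the other hand, a fixed deterministic scheme with few combinations exists.

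**Theorem 3.3.** *For each $n\ge2$ there is a fixed list of instructions with $O(n^3\log^2n)$ combinations such that, for all $X,C,T,u$ as in Theorem 3.1, its output satisfies $d(x,Tx)\le3\cdot2^{-n}R$.*

*Proof.* Let $L\ge1$ and $s\ge2^{14}L$ be integers, and put $K=2^L$. Define the nonexpansive mappings

$$M_iv=\tfrac12v\oplus\tfrac12T^{2^i}v,\qquad S=M_{L-1}\circ\dots\circ M_0.$$

Given $x\in C$, let $v_0=x$ and $v_p=\frac2{p+2}x\oplus\frac p{p+2}Sv_{p-1}$. Put $\Phi_{L,s}x=v_s$. Computing this point takes $s(L+1)$ combinations.

**Claim.** *Suppose $c\in C$, $d(x,c)\le a$ and $(s+1)K\,d(c,Tc)\le2a$. Then there is $c'\in C$ with $d(\Phi_{L,s}x,c')\le a/2$ and $d(c',Tc')\le a/K$.*

Put $\eta=d(c,Tc)$. Since $d(T^{2^i}v,c)\le d(v,c)+2^i\eta$, the mapping $M_i$ increases the distance to $c$ by at most $2^{i-1}\eta$. The sum of these bounds over $i<L$ is at most $a/(s+1)$. Thus, for $p\le s$, the points $v_p$ and $Sv_p$ lie within $2a$ of $c$, and $d(x,Sv_p)\le3a$.

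We now use the standard estimate for Halpern's iteration [6, 19]. For $p\le s$, Lemma 2.1(i) gives

$$d(v_{p+1},v_p)\le\frac p{p+2}d(v_p,v_{p-1})+\frac{6a}{(p+2)(p+3)},$$

where the first term is absent if $p=0$. By induction, $d(v_{p+1},v_p)\le6a/(p+3)$. Consequently $d(v_s,Sv_s)\le12a/(s+3)$.

Let $y_0=v_s$ and $y_{i+1}=M_iy_i$, so that $y_L=Sv_s$. Put $r_i=d(y_i,c)$ and $\delta_i=d(y_i,y_{i+1})$. The bounds above give $r_i+2^{i-1}\eta\le2a$ for $i<L$. By Lemma 2.1(ii),

$$r_{i+1}^2\le\tfrac12r_i^2+\tfrac12(r_i+2^i\eta)^2-\delta_i^2\le r_i^2+2a\,2^i\eta-\delta_i^2.$$

Summing, we obtain

$$\sum_{i<L}\delta_i^2\le4a\,d(y_0,y_L)+2aK\eta\le52a^2/s.$$

Hence $\sigma:=\sum_{i<L}\delta_i\le a\sqrt{52L/s}\le a/16$.

Write an integer $0\le k<K$ as $\sum_{i<L} b_i2^i$ with $b_i\in\{0,1\}$. For either value of $b_i$, we have $d(y_{i+1},T^{b_i2^i}y_i)=\delta_i$. Nonexpansiveness then gives $d(y_L,T^ky_0)\le\sigma$. Comparing with $k=0$, we get $d(y_0,T^ky_0)\le2\sigma$ for all $k<K$.

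Let $c'=\frac1Ky_0\oplus(1-\frac1K)Tc'$, as in Lemma 2.2, and put $e_k=d(c',T^ky_0)$. For $1\le k<K$,

$$e_k\le\frac{2\sigma}K+\Big(1-\frac1K\Big)e_{k-1}.$$

Since $(1-1/K)^{K-1}\le\frac12$, it follows that $e_0\le e_{K-1}+2\sigma\le4\sigma+e_0/2$. Therefore $e_0\le8\sigma\le a/2$, and $d(c',Tc')=e_0/(K-1)\le a/K$. The claim is proved.

Let $h$ be the least positive integer with $s:=2^h-1\ge2^{14}hn$. Then $h=O(\log n)$ and $s=O(n\log n)$. Put $L_j=h(n-j)$, $x_0=u$ and $x_{j+1}=\Phi_{L_j,s}x_j$ for $j<n$. Starting from $c_0=P_Fu$, the claim inductively provides points $c_j$ with

$$d(x_j,c_j)\le2^{-j}R,\qquad2^{h+L_j}d(c_j,Tc_j)\le2\cdot2^{-j}R.$$

Thus $d(x_n,Tx_n)\le2d(x_n,c_n)+d(c_n,Tc_n)\le3\cdot2^{-n}R$. The points $c_j$ are used only in the proof, so the number of combinations is at most $ns(hn+1)$. □

This scheme uses $2^{\Theta(n\log n)}$ evaluations, far more than (8).

We finally show that the exponential bounds depend on Lemma 2.1(ii). The example below is a variant of Alspach's isometry [1]. The weights in its proof are suggested by the coupling method of Bravo and Cominetti [4].

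**Theorem 3.4.** *There are a bounded closed convex set $C\subset L^1$, an isometry $T:C\to C$ with $F(T)\ne\emptyset$, and $u\in C$ with $R=\frac12$, such that for all $m\ge0$ and $x\in\mathcal M_m(u)$,*

$$\|x-Tx\|\ge\frac R{(m+1)^2+1}\qquad\text{and}\qquad d(x,F(T))=R.$$

*Here the combinations are the usual linear ones.*

*Proof.* Give $\Omega=[0,1]^{\{0,1,\dots\}}$ the product Lebesgue measure. Let $C=\{x\in L^1(\Omega):0\le x\le1\}$, $u\equiv\frac12$, and

$$(Tx)(\omega_0,\omega_1,\dots)=\mathbf 1\{\omega_0\le x(\omega_1,\omega_2,\dots)\}.$$

Integrating in $\omega_0$ shows that $T$ preserves distances and integrals. A fixed point is a shift-invariant indicator function, so $F(T)=\{0,1\}$ by ergodicity of the shift. Every computed point has integral $\frac12$, which proves the second assertion.

Each $x\in\mathcal M_m(u)$ is the value of an expression in $u$, $T$ and combinations, with combinations nested at most $m$ deep. Let $U$ be the right shift on sequences and $e=(1,0,0,\dots)$. Assign to each expression a nonnegative sequence by

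$$\pi_u=e,\qquad\pi_{Tx}=U\pi_x,\qquad\pi_{\lambda x+(1-\lambda)y}=e+\lambda\pi_x+(1-\lambda)\pi_y.$$

If the nesting depth is at most $m$, the entries of $\pi_x$ sum to at most $m+1$. We show, by induction on the total length of two expressions $x$ and $y$, that

$$2\|x-y\|\ge1-\langle\pi_x,\pi_y\rangle.\tag{14}$$

If neither expression has $T$ as its outermost operation, then $\pi_x,\pi_y\ge e$, and the right side is nonpositive. If both do, we remove this $T$, which changes neither side.

Otherwise we may assume that only $y$ does, so that $y$ is an indicator function. If $x=u$, then $2\|x-y\|=1$. If $x=\lambda x'+(1-\lambda)x''$, the identity $|x-y|=x+y-2xy$ gives

$$\|x-y\|=\lambda\|x'-y\|+(1-\lambda)\|x''-y\|.$$

Since $\pi_x\ge\lambda\pi_{x'}+(1-\lambda)\pi_{x''}$, the induction hypothesis yields (14).

Now take $y=T^kx$ in (14) and sum over $1\le k\le n:=(m+1)^2$. We have $\|x-T^kx\|\le k\|x-Tx\|$ and $\sum_{k\ge1}\langle\pi_x,U^k\pi_x\rangle\le n/2$. Hence $n(n+1)\|x-Tx\|\ge n/2$. □

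## 4. Applications

Let $f:C\to C$ be a contraction with coefficient $\kappa\in[0,1)$, and let $q$ be the unique point with $q=P_Ff(q)$. This is the point that (1) is designed to find. Given $x_0\in C$, put

$$\tau=1-\kappa,\qquad D=\max\{d(x_0,q),\,d(f(q),q)/\tau\}.$$

We write $Q_mx$ for the output of (8) started at $x$.

**Theorem 4.1.** *Let $C$ and $T$ be as in Theorem 3.1.*

(a) *Let $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Using independent draws, let*

$$x_{n+1}=Q_{2^n}\big(\alpha_nf(x_n)\oplus(1-\alpha_n)x_n\big).$$

*Then $x_n\to q$ almost surely. With $N=2^{2^n}$, the point $x_{n+1}$ costs in total $O(N)$ evaluations and at most $7\log_2N$ combinations, and $\mathbb E\,d^2(x_{n+1},Tx_{n+1})\le16D^2/N^2$.*

(b) *Let $\alpha_n=2/(4+\tau n)$. There are exponents $k_n$, depending on $T$, $f$ and $x_0$, such that the iteration $x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)T^{k_n}x_n$ satisfies*

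$$d(x_n,q)\le\frac{2D}{\sqrt{4+\tau n}}\qquad\text{for all }n\ge0.$$

*Proof.* Define $\Gamma$ with $u=f(q)$. Let $x,y\in C$ satisfy $d(y,q)\le d(x,q)$, and let $\alpha\in(0,1)$. Put $v=\alpha f(x)\oplus(1-\alpha)y$ and $\sigma=d(\alpha u\oplus(1-\alpha)y,q)$. By Lemma 2.1(i), $d(v,q)\le\alpha\kappa\,d(x,q)+\sigma$. Convexity of the square gives

$$d^2(v,q)\le\alpha\kappa\,d^2(x,q)+\frac{\sigma^2}{1-\alpha\kappa}.$$

Using (6), $1-\alpha\kappa\ge\max\{1-\alpha,\tau\}$ and $d(u,q)\le\tau D$, we obtain

$$d^2(v,q)\le(1-\tau\alpha)d^2(x,q)+\tau\alpha^2D^2+\alpha\max\{\Gamma(y),0\}.\tag{15}$$

(a) Put $v_n=\alpha_nf(x_n)\oplus(1-\alpha_n)x_n$. Then

$$d(x_{n+1},q)\le d(v_n,q)\le(1-\tau\alpha_n)d(x_n,q)+\tau\alpha_nD.$$

So all $x_n$ and $v_n$ lie within $D$ of $q$. Theorem 3.1(b) gives the residual bound and, by summation, the costs. In particular $\mathbb E\sum_nd^2(x_n,Tx_n)<\infty$, so $d(x_n,Tx_n)\to0$ almost surely. On this event, $\limsup\Gamma(x_n)\le0$ by Lemma 2.6(ii). Now (15) with $x=y=x_n$ and Lemma 2.3 give $x_n\to q$.

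(b) We may assume $D>0$. Put $b_n=2\alpha_n$ and suppose $d^2(x_n,q)\le b_nD^2$, which holds for $n=0$. By (15) with $x=x_n$ and $y=T^{k_n}x_n$,

$$d^2(x_{n+1},q)\le b_n(1-\tau b_n/4)D^2+\max\{\Gamma(T^{k_n}x_n),0\}.$$

We have $b_n(1-\tau b_n/4)<b_n/(1+\tau b_n/4)=b_{n+1}$. By Lemma 2.6(i), some $k_n$ therefore gives $d^2(x_{n+1},q)\le b_{n+1}D^2$. □

By Theorem 3.2, the order $n^{-1/2}$ in (b) cannot be improved, even for $f\equiv x_0$.

**Remark 4.2.** Merely making the corrections in (1) rare, as (2) permits, does not preserve convergence. The following example is in the spirit of Suzuki's counterexample for (3) in [22].

Let $C=\mathbb R$, $Tx=-x$, $f\equiv1$ and $\gamma_n=\frac12$. Then $q=0$, and (1) becomes $x_{n+1}=\alpha_n-(1-\alpha_n)\beta_nx_n$. Take $\beta_n=\frac12$ if $n$ is a power of $2$, and $\beta_n=1-2^{-n-1}$ otherwise. Take $\alpha_n=1/(n+2)$ for even $n$, and $\alpha_n=2^{-n}$ for odd $n$. All hypotheses of [18, Theorem 3.1] hold.

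If $x_n\to0$, then $x_{n+2}-x_n=-(1+o(1))/n$ for even $n$ that are not powers of $2$. The sum of these differences over $2^j<n<2^{j+1}$ tends to $-\frac12\ln2$, which contradicts convergence.

We turn to equilibrium problems. Let $g:C\times C\to\mathbb R$ satisfy $g(x,y)+g(y,x)\le0$, and let $EP$ be the set of $x\in C$ with $g(x,y)\ge0$ for all $y\in C$. Fix $r>0$, and assume that for each $x\in C$ there is $z\in C$ with

$$g(z,y)+r\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0\qquad\text{for all }y\in C.\tag{16}$$

Then $z=J_rx$ is unique, $J_r$ is nonexpansive, and $F(J_r)=EP$; see [11] and [18, Lemma 4.3].

**Corollary 4.3.** *Under these assumptions, let $EP\ne\emptyset$ and $u\in C$. With $3m$ midpoints and $O(2^m)$ evaluations of $J_r$, one obtains a random point $z$ such that*

$$g(z,y)\ge-\xi\,d(z,y)\quad\text{for all }y\in C,\qquad\text{where}\quad\mathbb E\,\xi^2\le16r^24^{-m}d^2(u,EP).$$

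*Proof.* Take $T=J_r$, $x=Q_mu$, $z=J_rx$ and $\xi=r\,d(x,z)$. Apply (16), the Cauchy–Schwarz inequality and Theorem 3.1(b). □

## 5. Conclusions

For a nonexpansive mapping with a fixed point in a Hadamard space, a randomized method attains the optimal residual order $1/N$ with $O(\log N)$ midpoints. In the model of Definition 2.4, this order of midpoints is necessary. The constant in the evaluation count of (8) is large and has not been optimized.

Three questions remain open. The first is the exact constant, between $1$ and $2$, in the residual bound of Theorem 3.2. The second is whether a fixed deterministic scheme can reach residual $2^{-n}R$ with $O(n)$ combinations. The third is the optimal residual after $m$ combinations in general normed spaces, whose order lies between $m^{-2}$, by Theorem 3.4, and $m^{-1}$, by Halpern's iteration.
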